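# Weakly homogeneous variational inequalities for gradient maps: solvability beyond the $\mathbf R_0$ and index conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a nonempty closed convex subset of a closed convex cone $C$ in a finite dimensional real Hilbert space, and let $f$ be weakly homogeneous of positive degree on $C$, with leading term $f^\infty$. Gowda and Sossa proved that $\mathrm{VI}(f,K,q)$ is solvable for every $q$ if the recession problem $\mathrm{CP}(f^\infty,K^\infty,0)$ has only the zero solution and this solution has nonzero index. For gradient maps $f$, we replace the two hypotheses by a single weaker one. It asks that the set $L$ of unit vectors $u\in K^\infty$ with $\langle f^\infty(u),u\rangle<0$ have nonzero reduced homology in some degree $j\ge r$, where $r$ is the dimension of the set of approximate solutions on large spheres. The recession problem may have nonzero solutions, and the threshold $r$ cannot be lowered in general.

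We also determine which gradient leading terms give nonempty compact solution sets under all lower order gradient perturbations. If $\dim K\neq5$, this happens exactly when the recession problem has only the zero solution and at least one of two sets is not contractible: $L$, or the complement of its closure in the unit sphere of $\mathrm{span}(K-K)$. In dimension five this criterion fails, and we give the correct one.

**Key Words:** Variational inequality, weakly homogeneous map, gradient map, recession cone, homology, h-cobordism

**Mathematics Subject Classification:** 90C33, 58E05, 57R80

## 1 Introduction

Our starting point is the main theorem of Gowda and Sossa [8]. Let $H$ be a finite dimensional real Hilbert space, $C\subseteq H$ a closed convex cone, and $K\subseteq C$ a nonempty closed convex set with recession cone $K^\infty$. A continuous map $f:C\to H$ is *weakly homogeneous of degree* $\gamma>0$ if $f(x)=f^\infty(x)+o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$, where $f^\infty$ is continuous and positively homogeneous of degree $\gamma$. The problem $\mathrm{VI}(f,K,q)$ asks for $x\in K$ with
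$$\langle f(x)+q,\,y-x\rangle\ge0\quad\text{for all }y\in K.$$
Its solution set is $\mathrm{SOL}(f,K,q)$, and it is written $\mathrm{CP}(f,K,q)$ when $K$ is a cone. Let $\Pi_E$ be the projection onto a closed convex set $E$, let $G$ be a continuous extension of $f^\infty$ to $H$, and put $G_{K^\infty}(x):=x-\Pi_{K^\infty}(x-G(x))$. By [8, Theorem 4.1], the conditions
$$(\mathbf R_0)\quad \mathrm{SOL}(f^\infty,K^\infty,0)=\{0\}\qquad\text{and}\qquad(\mathbf I)\quad \mathrm{ind}(G_{K^\infty},0)\ne0$$
imply that $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f,K^\infty,q)$ have nonempty compact solution sets for all $q$.

We improve this theorem for *gradient maps*, that is, when $f=\nabla\varphi$ on $C$ for some $\varphi\in C^1(H)$. This class contains the first order conditions of polynomial optimization over convex sets, as well as complementarity problems for symmetric matrices and tensors. Some restriction on $f$ is needed, since our existence theorem is false for general maps (Remarks 2).

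Two objects take the place of $(\mathbf R_0)$ and $(\mathbf I)$. One is the *negative link*
$$L:=\{u\in K^\infty:\ \|u\|=1,\ \langle f^\infty(u),u\rangle<0\}.$$
The other is an integer $r=r(K,f^\infty)\ge-1$, the dimension of the set of approximate solutions on large spheres (Section 3). It equals $-1$ under $(\mathbf R_0)$. For $K=\mathcal R^n_+$, one has $r\le m-1$ if $f^\infty(u)$ has at most $m$ zero entries at each nonzero solution $u$ of the recession problem. For gradient maps we prove the following.

- If the reduced homology $\widetilde H_j(L)$ is nonzero for some $j\ge r$, then $\mathrm{VI}(f,K,q)$ has, for every $q$, a solution with $\|x\|^\gamma\le c(1+\|q\|)$. Neither $(\mathbf R_0)$ nor $(\mathbf I)$ is assumed (Theorem 4.1).

- Under $(\mathbf R_0)$, $\mathrm{ind}(G_{K^\infty},0)=1-\chi(L)$, where $\chi$ is the Euler characteristic (Proposition 5.3). Hence the first result contains the gradient case of the theorem of Gowda and Sossa. It also covers problems of index zero and problems with a two-dimensional cone of recession solutions (Examples 1 and 2).

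- Let $\dim K\ne5$ and let $S_K$ be the unit sphere of $\mathrm{span}(K-K)$. The solution sets are nonempty and compact for all $q$ and all gradient maps with leading term $f^\infty$ if and only if $(\mathbf R_0)$ holds and $L$, $S_K\setminus\overline L$ are not both contractible. In dimension five the exact criterion involves smooth structures (Theorem 6.1 and Corollary 7.1).

Existence results without $(\mathbf R_0)$ are known under copositivity-type hypotheses; see [8, Theorem 6.2], Ma, Zheng and Huang [18], and Hieu [9]. Hieu [10] treats minimizers of weakly homogeneous functions. Copositivity of the leading term on $K^\infty$ means that $L$ is empty, and so does the existence of a minimizer in our setting. When $L$ is nonempty, $\varphi$ is unbounded below on $K$ and the solutions may be saddle points.

Several ideas used here are classical. Detecting critical points by the homology of sublevel sets, also on convex sets and at infinity, is Morse theory [3, 5]. Morse index information was used for resonance problems by Lazer and Solimini [17]. The proof of Theorem 4.1 uses the fact that projected gradient steps identify active constraints [4, 7], and turns it into a vanishing theorem for cohomology. The removal of critical points of unconstrained functions was studied by King [15] and Reineck [20], and Proposition 6.2 belongs to that line of work.

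## 2 Preliminaries

We write $B$ and $S$ for the closed unit ball and the unit sphere of $H$, and $\simeq$ for homotopy equivalence. The empty set is not contractible. We fix a smooth $\beta:H\to[0,1]$ that equals $1$ on $B$ and $0$ outside $2B$.

For a closed convex set $E$ with normal cone $N_E(x)$ at $x\in E$, put
$$\mathrm{res}_E(v,x):=\mathrm{dist}(-v,N_E(x)).$$
This function is lower semicontinuous on $H\times E$, and $x$ solves $\mathrm{VI}(f,E,q)$ exactly when $\mathrm{res}_E(f(x)+q,x)=0$.

By [8, Proposition 2.2], $\lambda^{-1}\Pi_K(\lambda u)\to\Pi_{K^\infty}(u)$ as $\lambda\to\infty$. Projections are nonexpansive, so the convergence is uniform on $S$. Thus
$$\Pi_K(x)-\Pi_{K^\infty}(x)=o(\|x\|)\ \text{ on }H,\qquad \mathrm{dist}(x,K^\infty)=o(\|x\|)\ \text{ on }K.\tag{1}$$

### 2.1 Weakly homogeneous gradient maps

*From now on, $K\subseteq C$ are as in the Introduction and $f=\nabla\varphi$ is a weakly homogeneous gradient map on $C$ of degree $\gamma>0$.* We put
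$$h:=f^\infty,\qquad p:=\gamma+1,\qquad \Lambda:=\mathrm{SOL}(h,K^\infty,0).$$

**Proposition 2.1.** *There is $\theta\in C^1(H)$, positively homogeneous of degree $p$, with $\nabla\theta=h$ and $p\,\theta(x)=\langle h(x),x\rangle$ on $C$. As $\lambda\to\infty$, the functions $\lambda^{-p}[\varphi(\lambda x)-\varphi(0)]$ and their gradients converge to $\theta$ and $h$, uniformly on bounded subsets of $C$.*

*Proof.* The gradients are $\lambda^{-\gamma}f(\lambda x)$, and they converge as stated by weak homogeneity. Integrating along segments, we see that the functions converge to $\theta_0(x):=\langle h(x),x\rangle/p$, and that
$$\theta_0(y)-\theta_0(x)=\int_0^1\langle h(x+s(y-x)),y-x\rangle\,ds\qquad(x,y\in C).$$
Hence $\theta_0(y)-\theta_0(x)-\langle h(x),y-x\rangle=o(\|y-x\|)$ uniformly on compact subsets of $C$. Whitney's extension theorem [24] gives $\theta_1\in C^1(H)$ with $\theta_1=\theta_0$ and $\nabla\theta_1=h$ on $C$. Put $\theta(x):=\|x\|^p\theta_1(x/\|x\|)$ and $\theta(0):=0$. This is $C^1$ because $p>1$. For $u\in C\cap S$,
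$$\nabla\theta(u)=p\theta_0(u)u+h(u)-\langle h(u),u\rangle u=h(u).\qquad\square$$

### 2.2 Results from topology

Homology and cohomology have coefficients in an arbitrary fixed field. Reduced singular homology is denoted by $\widetilde H_j$, with the convention that $\widetilde H_{-1}(X)\neq0$ exactly when $X=\emptyset$. Dimension means covering dimension, and $\dim\emptyset=-1$. The proof of Theorem 4.1 needs only the first of the following facts.

**(T1)** [13, 23] Čech cohomology $\check H^*$ of compact metric pairs is homotopy invariant and exact. It satisfies $\check H^k(X\cup Y,Y)\cong\check H^k(X,X\cap Y)$, and $\check H^k(X,A)=0$ for $k>\dim X$. On metric spaces there is a natural map from Čech to singular cohomology, which is an isomorphism for locally contractible spaces.

**(T2)** (Relative h-cobordism theorem [22].) Let $W$ be a compact simply connected smooth manifold of dimension at least six with $\partial W=W_-\cup T\cup W_+$, where $T$ is a product cobordism from $\partial W_-$ to $\partial W_+$. If both inclusions $W_\pm\subseteq W$ are homotopy equivalences, then the product structure of $T$ extends to $W$.

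**(T3)** [14] Every smooth homotopy $5$-sphere bounds a compact contractible smooth manifold.

**(T4)** The sphere $S^4$ is the union of two compact contractible smooth domains that meet in their common boundary, such that no diffeomorphism between the two domains is the identity on that boundary.

The last fact comes from Akbulut's corks [1]. By [16, Theorem and Addendum (B)], a smooth h-cobordism between closed simply connected $4$-manifolds is a product outside a sub-h-cobordism $A$ that has contractible ends and is diffeomorphic to the $5$-ball. Apply this to Donaldson's h-cobordant but nondiffeomorphic manifolds [6]. The splitting of $\partial A$ then has property (T4), since a diffeomorphism of the excluded kind would extend to one between Donaldson's manifolds.

For collars, isotopies, the disc theorem and Hopf's degree theorem we refer to [11].

## 3 Approximate solutions

We begin with a form of the normalization argument of [8].

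**Proposition 3.1.** *Suppose $\|x_k\|\to\infty$, $x_k/\|x_k\|\to u$, $\mathrm{dist}(x_k,K)=o(\|x_k\|)$, $e_k=o(\|x_k\|^\gamma)$, and*
$$\langle\nabla\theta(x_k)+e_k,\,y-x_k\rangle\ge0\quad\text{for all }y\in K.$$
*Then $u\in\Lambda$. In particular, $(\mathbf R_0)$ implies that every $\mathrm{SOL}(f,K,q)$ is compact.*

*Proof.* By (1), $u\in K^\infty$. Fix $x_0\in K$ and $v\in K^\infty$, take $y=x_0+\|x_k\|v$, and divide by $\|x_k\|^p$. In the limit, $\langle h(u),v-u\rangle\ge0$. $\square$

For $\varepsilon,R>0$, consider the compact set
$$Z(\varepsilon,R):=\{x\in K:\ \|x\|=R,\ \mathrm{res}_K(h(x),x)\le\varepsilon R^\gamma\}.$$
We define $r(K,h)$ to be the least integer $r\ge-1$ for which there is an $\varepsilon>0$ with $\dim Z(\varepsilon,R)\le r$ for all large $R$. It does not depend on the lower order part of $f$.

**Proposition 3.2.**

*(a) If $(\mathbf R_0)$ holds, then $r(K,h)=-1$.*

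*(b) Suppose $K$ is polyhedral and $\Lambda\ne\{0\}$. For $0\neq u\in\Lambda$, let $F_u$ be the face of $K$ on which $\langle h(u),\cdot\rangle$ is minimal. Then $r(K,h)\le\max_u\dim F_u-1$. For $K=\mathcal R^n_+$, $\dim F_u$ is the number of zero entries of $h(u)$.*

*Proof.* Let $x_k\in Z(\varepsilon_k,R_k)$ with $\varepsilon_k\to0$ and $R_k\to\infty$. Along a subsequence, $x_k/R_k\to u$, and there are $\nu_k\in N_K(x_k)$ with $\nu_k\to-h(u)$. By Proposition 3.1, $u\in\Lambda\cap S$. This proves (a).

A polyhedron has finitely many normal cones, so in (b) we may assume that $N_K(x_k)$ is constant. It then contains $-h(u)$, that is, $x_k\in F_u$. Consequently, for small $\varepsilon$ and large $R$, the set $Z(\varepsilon,R)$ lies in the union of the finitely many faces $F_u$. Each $F_u$ contains a half-line with direction $u$, and meets a sphere in a set of dimension at most $\dim F_u-1$. $\square$

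A bound on the dimension of the set of exact solutions says little about sublevel sets, since an isolated saddle point can have any Morse index. A bound for *approximate* solutions is much stronger.

**Proposition 3.3.** *Let $D\subset H$ be nonempty, compact and convex, let $\phi\in C^2(H)$, and put $D^b:=\{x\in D:\phi(x)\le b\}$. Let $a\in\mathcal R$, $\sigma>0$, and let $Z\subseteq D$ be a compact set such that*
$$x\in D,\quad\phi(x)\ge a,\quad \mathrm{res}_D(\nabla\phi(x),x)\le\sigma\quad\Longrightarrow\quad x\in Z.$$
*Then $\check H^k(D,D^a)=0$ for all $k>\dim Z$.*

*Proof.* Let $\ell>0$ be a Lipschitz constant of $\nabla\phi$ on $D$. For $x\in D$, put
$$T(x):=\Pi_D\big(x-\ell^{-1}\nabla\phi(x)\big),\qquad w:=T(x)-x.$$
Then $-\nabla\phi(x)-\ell w\in N_D(T(x))$. In particular $\langle\nabla\phi(x),w\rangle\le-\ell\|w\|^2$, and we obtain
$$\phi(x+sw)\le\phi(x)-\tfrac{s\ell}{2}\|w\|^2\quad(0\le s\le1),\qquad \mathrm{res}_D\big(\nabla\phi(T(x)),T(x)\big)\le2\ell\|w\|.\tag{2}$$

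Let $a\le b\le b'\le b+\sigma^2/(8\ell)$ and $x\in D^{b'}$. If $\phi(T(x))>b$, the first inequality in (2) gives $2\ell\|w\|<\sigma$, and the second gives $T(x)\in Z$. So $T$ factors as
$$(D^{b'},D^b)\longrightarrow\big(D^b\cup(Z\cap D^{b'}),\,D^b\big)\hookrightarrow(D^{b'},D^b).$$
By (2), $x+sw$ is a homotopy of pairs from the identity to this composition. By (T1), the middle pair has the cohomology of $(Z\cap D^{b'},Z\cap D^b)$, which vanishes in degrees $k>\dim Z$. Hence $\check H^k(D^{b'},D^b)=0$ in these degrees.

Finitely many such steps lead from $D^a$ to $D$. The exact sequences of the corresponding triples complete the proof. $\square$

## 4 The main result

**Theorem 4.1.** *Let $f$ be a weakly homogeneous gradient map of degree $\gamma>0$ on $C$, and let $K\subseteq C$ be nonempty, closed and convex. Suppose that*
$$\widetilde H_j(L)\neq0\quad\text{for some }j\ge r(K,f^\infty).$$
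*Then there is a constant $c$ such that, for every $q\in H$, $\mathrm{VI}(f,K,q)$ has a solution $x$ with $\|x\|^\gamma\le c(1+\|q\|)$.*

*In particular, if $(\mathbf R_0)$ holds and $\widetilde H_j(L)\ne0$ for some $j\ge-1$, then $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f,K^\infty,q)$ have nonempty compact solution sets for all $q$.*

**Note:** By Proposition 5.3 below, $(\mathbf R_0)$ and $(\mathbf I)$ together give $\chi(L)\ne1$, and hence the hypothesis of the second assertion.

*Proof.* The second assertion follows from the first and from Propositions 3.1 and 3.2(a), applied to $K$ and to $K^\infty$.

For the first, it suffices to find $\eta,R_1>0$ such that $\mathrm{VI}(f,K,q)$ has a solution in $RB$ whenever $R\ge R_1$ and $\|q\|\le\eta R^\gamma$. Suppose there are no such numbers. Then there are $R_k\to\infty$ and $q_k=o(R_k^\gamma)$ such that $\mathrm{VI}(f,K,q_k)$ has no solution in $R_kB$.

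*Step 1: Rescaling.* Choose $\varepsilon>0$ with $\dim Z(\varepsilon,R)\le j$ for all large $R$. The cone
$$\widehat L:=\{x\in K^\infty:\theta(x)<0\}$$
is homotopy equivalent to $L$. If $j\ge0$, choose a compact set $Q\subseteq\widehat L\cap\frac12B$ that carries a reduced $j$-cycle which does not bound in $\widehat L$. If $j=-1$, put $Q:=\emptyset$. Fix $\delta>0$ with $p\delta<\varepsilon$ and $\theta\le-2\delta$ on $Q$.

Fix $x_0\in K$ and put $K_k:=R_k^{-1}K$, $D_k:=K_k\cap B$ and $z_k:=x_0/R_k$. By Proposition 2.1, the functions
$$R_k^{-p}\big[\varphi(R_kx)-\varphi(0)+\langle q_k,R_kx\rangle\big]$$
and their gradients converge to $\theta$ and $h$ uniformly on $C\cap B$. For each $k$, the residual of the gradient with respect to $K_k$ has no zero on $D_k$, so it has a positive minimum there. After sufficiently close $C^1$ approximations, we obtain smooth functions $\phi_k$ with the same convergence, and numbers $0<\sigma_k\to0$, such that
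$$\mathrm{res}_{K_k}(\nabla\phi_k(x),x)>\sigma_k\quad\text{for all }x\in D_k.\tag{3}$$
Below, all terms $o(1)$ are uniform in $x$.

*Step 2: Approximate solutions on $D_k$.* Let $k$ be large, and let $x\in D_k$ satisfy $\phi_k(x)\ge-\delta$ and $\mathrm{res}_{D_k}(\nabla\phi_k(x),x)\le\sigma_k$. By (3), $\|x\|=1$. Since $K_k$ meets the interior of $B$, we have $N_{D_k}(x)=N_{K_k}(x)+\mathcal R_+x$ [21, Corollary 23.8.1]. Thus
$$h(x)+\nu+\lambda x=o(1)\quad\text{for some }\nu\in N_{K_k}(x),\ \lambda\ge0.$$
Take the inner product with $x-z_k$ and use $\langle\nu,x-z_k\rangle\ge0$. This gives
$$\lambda(1-\|z_k\|)\le-p\,\theta(x)+o(1)\le p\delta+o(1).$$
For large $k$ it follows that $\|h(x)+\nu\|\le\varepsilon$, that is, $R_kx\in Z(\varepsilon,R_k)$.

Proposition 3.3 therefore applies with $a=-\delta$ and $Z=R_k^{-1}Z(\varepsilon,R_k)$. Writing $A_k:=\{x\in D_k:\phi_k(x)\le-\delta\}$, we get
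$$\check H^{j+1}(D_k,A_k)=0.\tag{4}$$

*Step 3: Comparison with the link.* By (1), $\mathrm{dist}(x,K^\infty)=o(1)$ on $D_k$. So, for large $k$, there are continuous maps
$$Q\to A_k,\ \ x\mapsto x+z_k,\qquad\qquad A_k\to\widehat L,\ \ x\mapsto\Pi_{K^\infty}(x-z_k).$$
Their composition is the inclusion $Q\subseteq\widehat L$.

If $j=-1$, then (4) says that $A_k\neq\emptyset$. This is impossible, because $\widehat L=\emptyset$.

If $j\ge0$, then (4) and the convexity of $D_k$ show that the reduced Čech cohomology of $A_k$ vanishes in degree $j$. The set $\widehat L$ is relatively open in a convex set, hence locally contractible. By (T1), every reduced singular cohomology class of $\widehat L$ of degree $j$ then restricts to zero on $Q$. But over a field, some such class is nonzero on the chosen cycle. This contradiction proves the theorem. $\square$

**Remarks 1.** The threshold cannot be lowered to $r-1$ for any $r\ge0$. Take $K=C=\mathcal R^{r+1}$ and $f(x)=(-x_1,\dots,-x_r,0)$. Then $r(K,f)=r$ and $L\simeq S^{r-1}$, so $\widetilde H_{r-1}(L)\neq0$. There is no solution when $q_{r+1}\ne0$.

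In the next two examples, $J$ denotes a matrix of ones and $A:=3J-7I$ is of size $3\times3$. We write $s:=x_1+x_2+x_3$. The matrix $A$ satisfies $(\mathbf R_0)$ on $\mathcal R^3_+$: a nonzero solution with $k$ positive entries would have each of them equal to $3s/7$, forcing $3k=7$. On the triangle $\{x\ge0:s=1\}$ we have $\langle Ax,x\rangle=3-7\|x\|^2$. This is negative exactly outside a closed disc in the interior of the triangle. So the link of $A$ is homotopy equivalent to a circle.

**Example 1** (index zero). Consider the following matrix, which to our knowledge is due to Howe [12]:
$$M=\begin{bmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{bmatrix}.$$
A solution of $\mathrm{CP}(M,\mathcal R^4_+,0)$ with $x_4>0$ would have $x_4=3s/2$ and $(Mx)_i=12s-7x_i>0$ for $i\le3$, forcing $s=0$. Hence $x_4=0$, and $(\mathbf R_0)$ holds.

For $q=(-1,-1,-1,1)$, the same case distinction gives exactly two solutions, $(0,0,0,\frac14)$ and $(\frac12,\frac12,\frac12,0)$. They are nondegenerate, with principal minors $-4$ and $98$. So the index is zero and $(\mathbf I)$ fails.

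On the other hand, $\langle Mx,x\rangle\ge4s^2$ when $x\ge0$ and $x_4=s$. The hyperplane $x_4=s$ therefore misses $L$ and separates its points $e_1$ and $e_4$, so $\widetilde H_0(L)\ne0$. By Theorem 4.1, $\mathrm{SOL}(M+\nabla\psi,K,q)$ is nonempty and compact for every $q$, every closed convex $K$ with $K^\infty=\mathcal R^4_+$, and every $\psi\in C^1(\mathcal R^4)$ with $\nabla\psi=o(\|x\|)$.

**Example 2** (failure of $(\mathbf R_0)$). Let $K=\mathcal R^5_+$ and
$$M=\begin{bmatrix}A&J\\J^T&0\end{bmatrix},$$
where the zero block is $2\times2$. If $x\in\Lambda$ and $(x_4,x_5)\neq0$, then $s=0$. Hence $\Lambda=\{0\}\times\mathcal R^2_+$, and the index is not defined. For $0\ne u\in\Lambda$, the vector $Mu$ has exactly two zero entries, so $r\le1$.

Shrinking $(x_4,x_5)$ to zero does not increase $\langle Mx,x\rangle$ on $K$. Thus $L$ has the homotopy type of the link of $A$, and $\widetilde H_1(L)\neq0$. It follows that $\mathrm{CP}(M+\nabla\psi,\mathcal R^5_+,q)$ is solvable for all $q$ and all $\psi\in C^1(\mathcal R^5)$ with $\nabla\psi=o(\|x\|)$. No sign condition on $q$ or $\psi$ along $\Lambda$ is needed.

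## 5 Reduction to an unconstrained problem

*In this section we assume $(\mathbf R_0)$.* Apart from the map $G$ and Remarks 2, the statements involve only $K$ and $\theta$, and not the cone $C$.

By a *homogeneous function* we mean a $C^1$ function $\Psi$ on $H$ that is positively homogeneous of degree $p$. It is *regular* if it has no nonzero critical point. By Euler's identity, this says that $0$ is a regular value of $\Psi|_S$. A *regular path* is a path of regular functions that is continuous in $C^1(B)$. Along such a path, the zero set in $S$ moves by an ambient isotopy.

We call $\Psi$ *removable on* a closed convex set $E$ if there is $\Phi\in C^1(H)$ with
$$\nabla\Phi-\nabla\Psi=o(\|x\|^\gamma)\ \text{ on }E,\qquad \mathrm{SOL}(\nabla\Phi,E,0)=\emptyset.$$

**Lemma 5.1.**

*(a) If $\mathrm{SOL}(\nabla\Psi,E^\infty,0)=\{0\}$ and $\Psi$ is removable on $E$, then $\Phi-\Psi$ can be chosen with compact support. For $E=H$, the support can be put in any neighborhood of $0$.*

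*(b) Removability on $H$ is preserved along regular paths.*

*Proof.* (a) Integration along segments gives $\Phi-\Psi=o(\|x\|^p)$ on $E$. Consider $\Psi+\beta(x/R)(\Phi-\Psi)$. Its variational inequality on $E$ has no solution with $\|x\|<R$. For $x\in E$ with $\|x\|\ge R$, its gradient differs from $\nabla\Psi$ by at most $\epsilon_R\|x\|^\gamma$, where $\epsilon_R\to0$. By Proposition 3.1, applied to $\Psi$ and $E$, there is no solution at all for large $R$. When $E=H$, we may then replace $\Phi$ by $\lambda^p\Phi(\cdot/\lambda)$ with $\lambda>0$ small.

(b) Along a regular path $\Psi^t$, we have $\|\nabla\Psi^t(x)\|\ge c\|x\|^\gamma$ with a common $c>0$. Suppose that $\Psi^s+\psi$ has no critical point, where $\psi$ is supported in the interior of $RB$. The function
$$\Psi^s+\psi+(1-\beta(x/R))(\Psi^t-\Psi^s)$$
equals $\Psi^s+\psi$ on $RB$ and $\Psi^t$ outside $2RB$. Outside $RB$, its gradient differs from $\nabla\Psi^s$ by at most $c'\|\Psi^t-\Psi^s\|_{C^1(B)}\|x\|^\gamma$, with $c'$ independent of $R$. So it has no critical point once $|t-s|$ is below a fixed positive number. Finitely many steps cover the path. $\square$

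Put $d(x):=\mathrm{dist}(x,K^\infty)$ and
$$\Psi_\rho:=\theta+\rho\,d^{\,p}.$$
The function $d^p$ is $C^1$, with gradient $p\,d(x)^{p-2}(x-\Pi_{K^\infty}(x))$ off $K^\infty$ and zero on $K^\infty$. In particular,
$$\langle\nabla d^p(x),x-y\rangle\ge p\,d(x)^p\ge0\qquad(y\in K^\infty).\tag{5}$$

**Lemma 5.2.** *There are $\rho_0,c_0>0$ and a smooth map $y:H\setminus\{0\}\to K^\infty$, positively homogeneous of degree one, such that $X(x):=x-y(x)$ satisfies*
$$\langle\nabla\Psi_\rho(x),X(x)\rangle\ge c_0\|x\|^p\qquad(x\ne0,\ \rho\ge\rho_0).\tag{6}$$

*Proof.* For each $u\in S$ there are $y_u\in K^\infty$ and $\rho_u>0$ with $\langle\nabla\Psi_{\rho_u}(u),u-y_u\rangle>0$. For $u\in K^\infty$ this is $(\mathbf R_0)$. Otherwise, take $y_u=0$ and $\rho_u$ large. The inequality persists near $u$ and, by (5), for larger $\rho$. Combine finitely many $y_u$ by a smooth partition of unity on $S$, and extend homogeneously. $\square$

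Thus $\Psi_\rho$ is regular for $\rho\ge\rho_0$. A *smooth model* is a homogeneous function $\Psi$ that is smooth off the origin and is joined to these functions by a regular path. One is obtained from any sufficiently close smooth approximation of $\Psi_{\rho_0}|_S$. It splits $S$ into the compact smooth domains
$$M_-:=\{u\in S:\Psi(u)\le0\},\qquad M_+:=\{u\in S:\Psi(u)\ge0\},$$
with common boundary $\Sigma$.

**Proposition 5.3.** *Assume $(\mathbf R_0)$, and let $\Psi$ be a smooth model.*

*(a) $M_-\simeq L$ and $M_+\simeq S\setminus\overline L$.*

*(b) $\mathrm{ind}(G_{K^\infty},0)=1-\chi(L)$.*

*(c) If $0\in\mathrm{int}(K)$, then $\theta$ is removable on $K$ if and only if $\Psi$ is removable on $H$.*

*Proof.* (a) For every $\rho\ge\rho_0$, we have $M_\pm\simeq\{u\in S:\pm\Psi_\rho(u)>0\}$.

Let $m$ bound $\|\nabla\Psi_{\rho_0}\|$ and $\|X\|$ on $S$. For $u\in S$ with $\tau:=2m\,d(u)/c_0\le1$, put
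$$\pi(u):=(1-\tau)\Pi_{K^\infty}(u)+\tau y(u)\in K^\infty.$$
Since $\pi(u)-u=(1-\tau)(\Pi_{K^\infty}(u)-u)-\tau X(u)$, we get
$$\|\pi(u)-u\|\le(1+2m^2/c_0)\,d(u),\qquad\langle\nabla\Psi_{\rho_0}(u),\pi(u)-u\rangle\le-m\,d(u).$$
By uniform continuity of the gradient, there is $\delta>0$ with the following property. If $d(u)\le\delta$, then the segment from $u$ to $\pi(u)$ misses $0$, and $\Psi_{\rho_0}$ does not increase along it. The convex function $d$ vanishes at $\pi(u)$, so it does not increase either. Hence no $\Psi_\rho$ with $\rho\ge\rho_0$ increases along the segment. For large $\rho$, we have $d\le\delta$ on $S\cap\{\Psi_\rho<0\}$. The normalized segments then give a deformation retraction of this set onto $L$.

By (6), moving a point $u\in K^\infty\cap S$ slightly towards $y(u)$ lowers $\theta$. Hence $\overline L=\{u\in K^\infty\cap S:\theta(u)\le0\}$. The open sets $U_\rho:=\{\Psi_\rho>0\}$, $\rho\ge\rho_0$, therefore increase to the open cone $U$ over $S\setminus\overline L$.

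The flow of $X$ is complete on $H\setminus\{0\}$, and by (6) each $U_\rho$ is forward invariant. A forward trajectory starting in $U_\rho$ stays away from $0$, because $\Psi_\rho$ increases on it. So $\Psi_{\rho_0}\to\infty$ along it, again by (6). It follows that the flow carries each compact subset of $U$ into $U_{\rho_0}$, while keeping $U_{\rho_0}$ in itself. Thus $U_{\rho_0}\subseteq U$ is a weak homotopy equivalence of open subsets of $H$, and hence a homotopy equivalence.

(b) The homotopy
$$(1-t)G_{K^\infty}(x)+tX(x)=x-\big[(1-t)\Pi_{K^\infty}(x-G(x))+t\,y(x)\big]$$
can vanish at $x\in S$ only if $x\in K^\infty$. There $G(x)=\nabla\Psi_{\rho_0}(x)$, and the inner product of the homotopy with $G(x)$ is at least $(1-t)\|G_{K^\infty}(x)\|^2+tc_0>0$. So $G_{K^\infty}$ and $X$ have the same degree on $S$. By (6) and the regular path, this is also the degree of $\nabla\Psi$.

Morse's formula [19] expresses the latter as $\chi(B)=1$ minus the index of the tangential part of $\nabla\Psi$ over the part of $S$ where $\nabla\Psi$ points inward. That part is the interior of $M_-$, and the tangential field points out of $M_-$ along $\Sigma$. By the Poincaré–Hopf theorem, its index is $\chi(M_-)=\chi(L)$.

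(c) Suppose that $\Psi$ is removable on $H$. By Lemma 5.1, some $\Phi=\Psi_{\rho_0}+\psi$ has no critical point, where $\psi$ is compactly supported in $\mathrm{int}(K)$. No interior point of $K$ solves $\mathrm{VI}(\nabla\Phi,K,0)$. No boundary point $x$ does either, by (6) and $y(x)\in K^\infty\subseteq K$. By (1), $\nabla\Phi-\nabla\theta=o(\|x\|^\gamma)$ on $K$. So $\theta$ is removable on $K$.

Conversely, suppose that $\mathrm{SOL}(\nabla\Phi,K,0)=\emptyset$, where $\Phi-\theta$ has compact support. Let $d_K$ be the distance to $K$. We claim that $\Phi+\rho\,d_K^p$ has no critical point for large $\rho$. If $x_k$ is critical for $\rho_k\to\infty$, then
$$p\rho_k\,d_K(x_k)^\gamma=\|\nabla\Phi(x_k)\|=O\big((1+\|x_k\|)^\gamma\big),$$
so $d_K(x_k)=o(1+\|x_k\|)$. The analogue of (5) for $K$ gives $\langle\nabla\Phi(x_k),y-x_k\rangle\ge0$ for all $y\in K$. An accumulation point of $(x_k)$ would solve $\mathrm{VI}(\nabla\Phi,K,0)$, and $\|x_k\|\to\infty$ is excluded by Proposition 3.1. This proves the claim.

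By (1), $\nabla d_K^p-\nabla d^p=o(\|x\|^\gamma)$ on $H$. So $\Psi_\rho$ is removable on $H$ for large $\rho$, and so is $\Psi$ by Lemma 5.1(b). $\square$

**Remarks 2.** Theorem 4.1 fails if only the leading term is required to be a gradient. In Example 1, let $K=C=\mathcal R^4_+$ and $x_0\in\mathrm{int}(K)$. Since $\nabla\Psi_{\rho_0}$ has degree zero, Hopf's theorem gives a nowhere vanishing continuous map $F$ that equals $\nabla\Psi_{\rho_0}$ outside a small ball around $0$. The map $x\mapsto F(x-x_0)$ has leading term $M$ on $K$. By the first part of the proof of (c), its variational inequality on $K$ with $q=0$ has no solution.

## 6 A necessary and sufficient condition

Let $h$ be a gradient map on $C$ that is positively homogeneous of degree $\gamma>0$. We characterize the following property.

$(\mathbf Q)$ *For every weakly homogeneous gradient map $f$ on $C$ of degree $\gamma$ with $f^\infty=h$, and every $q\in H$, the set $\mathrm{SOL}(f,K,q)$ is nonempty and compact.*

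It holds trivially when $K$ is a point. Let $V:=\mathrm{span}(K-K)$ have dimension $n\ge1$ and unit sphere $S_K$. Under $(\mathbf R_0)$, we form $M_\pm\subseteq S_K$ from any smooth model, working in $V$ with $\theta|_V$.

**Theorem 6.1.** *Property $(\mathbf Q)$ implies $(\mathbf R_0)$. If $(\mathbf R_0)$ holds, the following are equivalent:*

*(a) $(\mathbf Q)$ fails.*

*(b) $M_-$ is contractible, and some diffeomorphism $M_-\to M_+$ is the identity on $\Sigma$.*

*If moreover $n\ne5$, they are also equivalent to:*

*(c) $L$ and $S_K\setminus\overline L$ are both contractible.*

We first treat the unconstrained case.

**Proposition 6.2.** *Let $\Psi$ be a regular homogeneous function on $\mathcal R^n$ that is smooth off the origin. Then $\Psi$ is removable on $\mathcal R^n$ if and only if its domains $M_\pm$ satisfy (b). For $n\ne5$, this holds if and only if $M_-$ and $M_+$ are contractible.*

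*Proof.* Choose $\epsilon>0$ such that $I:=[-\epsilon,\epsilon]$ consists of regular values of $\Psi|_S$. The set
$$W:=\{x\in B:|\Psi(x)|\le\epsilon\}$$
is a compact manifold with corners. It is star-shaped, hence contractible. Its faces are $W_\pm:=W\cap\{\Psi=\pm\epsilon\}$ and $T:=W\cap S$. Fix a trivialization $T\cong\Sigma\times I$ whose second coordinate is $\Psi$. Radial projection, followed by the stretching of a collar, gives diffeomorphisms $W_\pm\cong M_\pm$ that send $(z,\pm\epsilon)$ to $z\in\Sigma$. We say that $W$ *is a product* if the trivialization of $T$ extends to a diffeomorphism $W\cong W_-\times I$.

*Step 1: If $\Psi$ is removable, then $W$ is a product.* By Lemma 5.1(a) and its scaling, there is a function $\Phi$ without critical points that equals $\Psi$ outside a small ball around $0$ in $\mathrm{int}(W)$, and satisfies $|\Phi|<\epsilon$ on that ball. After a small $C^1$ change, $\Phi$ is smooth. Choose a smooth vector field $Y$ on $W$ with $\langle\nabla\Phi,Y\rangle=1$ that agrees on $T$ with the coordinate field of $I$. Its flow gives the product structure.

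*Step 2: If $W$ is a product, then $\Psi$ is removable.* Let $\tau:W\to I$ be the second coordinate. It has no critical point, and $\tau=\Psi$ on $\partial W$. On $W_\pm$, the gradients of $\tau$ and $\Psi$ are positive multiples of each other. On $T$, they have the same nonzero tangential part. So their convex combinations are bounded away from zero near $\partial W$.

Put $b_1:=1-\|x\|^2$ and $b_2:=\epsilon^2-\Psi^2$. These are defining functions for the faces, so $|\tau-\Psi|\le c\min(b_1,b_2)$ on $W$ for some $c$. Given $\eta>0$, choose a smooth $\kappa:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\eta,\infty)$, and satisfies $t|\kappa'(t)|\le\eta$. A slowly varying function of $\log t$ will do. Define
$$\Phi:=\Psi+\kappa(b_1)\kappa(b_2)(\tau-\Psi)\ \text{ on }W,\qquad\Phi:=\Psi\ \text{ elsewhere}.$$
Where $b_1,b_2>\eta$, we have $\Phi=\tau$. The rest of $W$ is close to $\partial W$, and there $\nabla\Phi$ is within $O(\eta)$ of a convex combination of $\nabla\tau$ and $\nabla\Psi$. For small $\eta$, $\Phi$ has no critical point.

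If $W$ is a product, then (b) holds, and (b) implies that $M_\pm$ are contractible. The remaining steps prove the converses.

*Step 3: $n\ne5$ and $M_\pm$ are contractible.* For $n\ge6$, $W$ is a product by (T2).

For $2\le n\le4$, the domain $M_-$ is a smooth disc. This is clear for $n=2,3$. For $n=4$, its boundary is a $2$-sphere by duality, and Alexander's theorem [2] says that a smooth $2$-sphere in $S^3$ bounds a ball on each side. By the disc theorem, $M_-$ is ambient isotopic to a hemisphere. The segment between two regular functions with the same signs is a regular path. So $\Psi$ is joined to $\|x\|^\gamma x_n$ by a regular path. Up to reflection, this also holds for $n=1$.

The function $\|x\|^\gamma x_n$ is removable, because $(1+\|x\|^2)^{\gamma/2}x_n$ has a positive partial derivative in $x_n$. Now apply Lemma 5.1(b).

*Step 4: $n=5$ and (b) holds.* By (b), the trivialization of $T$ extends to a face-preserving identification of $\partial W$ with $\partial(W_-\times I)$. Using collars, extend it to a diffeomorphism $\xi$ between neighborhoods of these boundaries. Remove corresponding thin collars, with smooth inner boundaries, from $W$ and $W_-\times I$. This leaves compact contractible smooth $5$-manifolds $W_0$ and $W_0'$ whose boundaries are identified by $\xi$.

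By the van Kampen and Mayer–Vietoris theorems, $W_0\cup_\xi W_0'$ is a homotopy $5$-sphere. By (T3), it bounds a contractible $6$-manifold, which we regard as a relative h-cobordism from $W_0$ to $W_0'$. Then (T2) gives a diffeomorphism $W_0\to W_0'$ equal to $\xi$ on the boundary. By uniqueness of collars, we may assume that it equals $\xi$ near the boundary. Together with $\xi$, it shows that $W$ is a product. $\square$

*Proof of Theorem 6.1.* Suppose that $u\in\Lambda$ is a unit vector. Put $t_k:=4^k$ and
$$x_k:=\Pi_K\big(t_k(u-h(u))\big),\qquad\nu_k:=t_k^{\gamma-1}\big[t_k(u-h(u))-x_k\big]\in N_K(x_k).$$
By (1), $x_k/t_k\to\Pi_{K^\infty}(u-h(u))=u$. Hence $e_k:=h(x_k)+\nu_k=o(t_k^\gamma)$. For large $k_0$, the terms of
$$\psi(x):=-\sum_{k\ge k_0}\beta\big(8(x-x_k)/t_k\big)\,\langle e_k,x-x_k\rangle$$
have disjoint supports. We have $\nabla\psi=o(\|x\|^\gamma)$ and $h(x_k)+\nabla\psi(x_k)=-\nu_k$. So $\mathrm{SOL}(h+\nabla\psi,K,0)$ is unbounded, and $(\mathbf Q)$ fails.

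Now assume $(\mathbf R_0)$. Solution sets are compact by Proposition 3.1. If $\mathrm{SOL}(\nabla\varphi,K,q)=\emptyset$, then $\varphi+\langle q,\cdot\rangle$ shows that $\theta$ is removable on $K$. Conversely, if $\theta$ is removable on $K$, Lemma 5.1(a) gives a gradient map that equals $h$ outside a bounded subset of $C$ and has an empty solution set. So (a) is equivalent to removability of $\theta$ on $K$.

Removability is unaffected by translating $K$, since $\nabla\theta(x+x_0)-\nabla\theta(x)=o(\|x\|^\gamma)$. We may thus assume that $K\subseteq V$ and that $0$ is interior to $K$ in $V$. It is also unaffected by replacing $H$ with $V$. In one direction we restrict $\Phi$. In the other, we extend a function $\Phi$ on $V$ as $\theta+(\Phi-\theta|_V)\circ\Pi_V$. The theorem now follows from Proposition 5.3(a),(c) and Proposition 6.2. $\square$

## 7 The exceptional dimension

The restriction $n\ne5$ in the last part of Theorem 6.1 is necessary, even for complementarity problems with a polynomial leading term.

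**Corollary 7.1.** *Let $K=C=\mathcal R^5_+$. There is a homogeneous polynomial $\theta$ such that $h=\nabla\theta$ has property $(\mathbf Q)$, although $L$ and $S^4\setminus\overline L$ are both contractible.*

*Proof.* Take a splitting of $S^4$ as in (T4). After a diffeomorphism of $S^4$, one of its two domains, say $M$, lies in the open orthant. On the standard simplex, choose a smooth function that has $0$ as a regular value and is nonpositive exactly on the radial image of $M$. Approximate it in $C^1$ by a polynomial. Using powers of $x_1+\dots+x_5$, homogenize this to a form $\theta$ of degree $p\ge2$.

For a close approximation, $\theta>0$ on $\partial K\setminus\{0\}$, its zeros in $K\cap S^4$ are regular, and $K\cap S^4\cap\{\theta\le0\}$ is ambient isotopic to $M$. A nonzero element of $\Lambda$ would be a zero of $\theta$, hence an interior critical point. So $(\mathbf R_0)$ holds.

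For large $\rho$, the function $\Psi_\rho$ is positive outside $K$ and equals $\theta$ on $K$. Any regular function that is smooth off the origin and has the same signs is a smooth model. Its splitting of $S^4$ is diffeomorphic to the one in (T4). Hence (b) of Theorem 6.1 fails, and $(\mathbf Q)$ holds. By Proposition 5.3(a), $L$ and $S^4\setminus\overline L$ are contractible. $\square$

**Concluding Remarks.** For gradient maps, the index in the theorem of Gowda and Sossa records only the Euler characteristic of the negative link. Under $(\mathbf R_0)$, any nonzero reduced homology group of the link already forces solvability. Homology in degree at least $r(K,f^\infty)$ continues to do so when $(\mathbf R_0)$ fails. Theorem 6.1 settles when all solution sets are nonempty and compact. When $(\mathbf R_0)$ fails and only nonemptiness is asked for, our condition is sufficient and its threshold is sharp, but we have not obtained a necessary and sufficient condition.
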